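# A Counting Proof of the Expansion Paradox for Entropic Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The *expansion paradox* of Caich and Abbahaddou says that a sparse graph whose weak entropic curvature is uniformly positive at almost every vertex has a positive proportion of its spectrum near 1. Their proof uses local weak limits, a logarithmic Sobolev inequality and the entropy theory of stationary random graphs. We give a half-page counting proof that uses only the definition of curvature, evaluated on indicator functions. It also (i) replaces the curvature gap by strict positivity, (ii) requires only bounded average degree, and (iii) shows that the eigenvalue 1 itself has linear multiplicity, with an explicit constant. A separate argument rules out bounded-degree expanders of non-negative curvature.

## 1 Introduction

Discrete curvature is widely used to locate bottlenecks in the graphs on which neural networks pass messages. It is therefore natural to ask whether a sparse graph can be both positively curved and well connected. Salez [10] showed that sparse expanders cannot have non-negative Ollivier–Ricci curvature. Caich and Abbahaddou [3, Theorem 4.2] adapted his method to positive weak entropic curvature $\kappa_w$, and called the result the expansion paradox.

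For this curvature the obstruction is elementary. Fix a target set, and count at each vertex the neighbors that are closer to it. *From a positively curved vertex, one can step toward the target so that this count strictly drops.* The count is a non-negative integer, so the descent cannot last long. Hence a vertex of small degree either lies in a small component or is close to a vertex of non-positive curvature.

This note makes three contributions.

- **A Counting Inequality (Theorem 4.1):** In any finite graph, the number of vertices of degree at most $K$ is at most $C_K$ times the number of components plus non-positively curved vertices.
- **The Expansion Paradox (Theorem 4.2):** The full theorem of [3] follows at once, with weaker hypotheses and a stronger conclusion.
- **The Flat Case (Theorem 4.4):** Large bounded-degree expanders cannot satisfy $\kappa_w\ge0$ either. This supplement is not used in the proof of the paradox.

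## 2 Background and Related Work

**Entropic Curvature.** Samson [11] studied convexity of entropy on graphs along Schrödinger bridges at zero temperature, which are mixtures of random geodesics. Rapaport and Samson [9] introduced the local functional behind $\kappa_w$ and showed that it bounds entropic curvature from below. From this convexity they also derived a Bonnet–Myers theorem for bounded-degree graphs with a global positive curvature bound. That theorem is the closest precedent for our descent argument, which needs no transport theory and allows exceptional vertices.

**Curvature and Expansion.** Following [10], the proof in [3, Appendices I and J] passes to a unimodular local weak limit. It uses the convexity theorem of [9] to obtain logarithmic Sobolev and Poincaré inequalities, and from them the Liouville property. It then deduces that the asymptotic entropy vanishes and the spectral radius is one, and transfers this back to the finite graphs. We use none of these steps. For non-negative Ollivier–Ricci and Bakry–Émery curvature, quantitative expansion and growth bounds are now known [1, 4, 8, 12]. Those results assume different curvature conditions.

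**Distance Bounds.** Bounding the diameter by counting neighbors closer to a base point is a classical device, found for example in Mulder's work on $(0,\lambda)$-graphs [7]. Brooks et al. [2] use a strictly decreasing integer sequence along a geodesic under positive Lin–Lu–Yau curvature. The idea of bounding the distance to the non-positively curved set appears in Liu, Münch, Peyerimhoff and Rose [6], who treat Bakry–Émery curvature by semigroup methods.

## 3 Weak Entropic Curvature on Graphs

**Notations and Assumptions.** Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite, simple and undirected, and may be disconnected. We write $\mathrm S_r(z)$ for the set of vertices at distance $r$ from $z$. For $v\in\mathrm S_2(z)$, the set $]z,v[$ of *midpoints* consists of the common neighbors of $z$ and $v$. As in [3], curvature is taken with respect to the counting measure and unit jump rates. Logarithms are natural, and $0\log0=0$.

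The lazy random walk $\mathbb P_{\mathcal G}$ stays put with probability $1/2$ and otherwise moves to a uniform neighbor. At an isolated vertex it always stays put. Its eigenvalues are $1=\lambda_1(\mathcal G)\ge\lambda_2(\mathcal G)\ge\dots\ge0$.

**Definition 3.1 (Weak Entropic Curvature [3, 9]).** Fix $z\in\mathcal V$, and let $k_v$ be the number of midpoints of $z$ and $v$. For $\alpha:\mathrm S_1(z)\to\mathbb R_+$, put
$$
\mathrm J_z(\alpha):=\sum_{v\in\mathrm S_2(z)}k_v\prod_{u\in]z,v[}\alpha(u)^{2/k_v}.
$$
Let $\mathrm H(z)$ be the maximum of $\mathrm J_z$ over probability vectors on the union of the sets $]z,v[$, with $\mathrm H(z)=0$ if $\mathrm S_2(z)=\emptyset$. Then $\kappa_w(z):=-2\log\mathrm H(z)\in(-\infty,+\infty]$.

**Indicator Test Functions.** The function $\mathrm J_z$ is homogeneous of degree two and depends only on the values of $\alpha$ at midpoints. Hence every $\alpha:\mathrm S_1(z)\to\mathbb R_+$ satisfies
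$$
\mathrm J_z(\alpha)\le\mathrm H(z)\Big(\sum_{u\in\mathrm S_1(z)}\alpha(u)\Big)^2. \tag{1}
$$
Take $\alpha=\mathbf 1_A$ for a nonempty set $A\subseteq\mathrm S_1(z)$. This gives
$$
\kappa_w(z)>0\quad\Longrightarrow\quad \#\big\{(u,v):\ v\in\mathrm S_2(z),\ u\in\,]z,v[\,\subseteq A\big\}<|A|^2. \tag{2}
$$
The proof of the paradox uses curvature only through (2).

## 4 Expansion Paradox and Connected Components

Let $c(\mathcal G)$ be the number of connected components of $\mathcal G$, and let $b(\mathcal G)$ be the number of vertices with $\kappa_w\le0$.

**Theorem 4.1 (Counting Inequality).** *For every finite graph $\mathcal G$ and every integer $K\ge1$,*
$$
\#\{x\in\mathcal V:\deg(x)\le K\}\le C_K\big(b(\mathcal G)+c(\mathcal G)\big),\qquad C_K:=(K+1)^{K2^K}.
$$

*Proof.* See Appendix A.1. ∎

A sparse graph with few non-positively curved vertices must therefore have many components, and each component contributes an eigenvalue 1.

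**Theorem 4.2 (Expansion Paradox).** *Consider finite graphs $\mathcal G_n=(\mathcal V_n,\mathcal E_n)$ with*
$$
C:=\sup_{n\ge1}\frac1{|\mathcal V_n|}\sum_{x\in\mathcal V_n}\deg(x)\log\deg(x)<\infty.
$$
*Assume that, for some $a>0$, only $o(|\mathcal V_n|)$ vertices of $\mathcal G_n$ have $\kappa_w<a$. Then every $\rho<1$ satisfies*
$$
\liminf_{n\to\infty}\frac{\#\{i:\lambda_i(\mathcal G_n)\ge\rho\}}{|\mathcal V_n|}>0.
$$
*More generally, the conclusion holds for all $\rho\le1$ whenever the average degrees are bounded and $b(\mathcal G_n)=o(|\mathcal V_n|)$.*

*Proof.* See Appendix A.2. ∎

**Remark 4.3 (Connected Graphs).** If $\mathcal G$ is connected and has average degree at most $K/2$, then Theorem 4.1 gives $b(\mathcal G)\ge|\mathcal V|/(2C_K)-1$. Thus a large connected sparse graph has non-positive curvature at a positive fraction of its vertices, whether or not it expands.

**The Flat Case.** In [3, Definition 4.1], a graph is called *perfect* for $(\Delta,\rho)$ if its degrees are at most $\Delta$, its second eigenvalue is at most $\rho$, and $\kappa_w\ge0$ everywhere. The discussion there asserts that large perfect graphs do not exist, although the theorem assumes $a>0$. Counting components cannot settle this case, since long cycles are connected and have $\kappa_w\equiv0$. The assertion is nevertheless true.

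**Theorem 4.4 (Subexponential Growth).** *Suppose that $\mathcal G$ has degrees at most an integer $\Delta\ge1$, and that $\kappa_w\ge0$ everywhere. For every vertex $o$ and all integers $r,t\ge1$ with $\mathrm S_r(o)\neq\emptyset$,*
$$
\log|\mathrm S_r(o)|\le t\log\Delta+\frac{r\Delta}{t}\big(1+\log(t+1)\big). \tag{3}
$$
*Consequently, for each $\rho<1$, the graphs that are perfect for $(\Delta,\rho)$ have bounded size.*

*Proof.* See Appendix B. ∎

## 5 Conclusion

The hypotheses of the expansion paradox force a graph to split into linearly many components, and two choices of the set $A$ in (2) are enough to see this. We have not optimized $C_K$. Hypercubes have positive curvature, so $C_K$ cannot be replaced by anything smaller than $2^K$. It would be interesting to find its true order, and to decide whether (3) can be improved to polynomial growth.

## A Proof of Theorems 4.1 and 4.2

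### A.1 Proof of Theorem 4.1

Let $T$ consist of all vertices with $\kappa_w\le0$, together with one vertex from each component. Then $|T|\le b(\mathcal G)+c(\mathcal G)$, and (2) applies at every $z\notin T$. Define
$$
D(z):=\{u\in\mathrm S_1(z):\ d(u,T)=d(z,T)-1\}.
$$
This set is nonempty when $z\notin T$.

**Step 1: Every vertex $x$ satisfies $d(x,T)\le\deg(x)$.** Let $z\notin T$. If $u\in D(z)$ and $v\in D(u)$, then $d(v,T)=d(z,T)-2$. The distance to $T$ changes by at most one along an edge, so $v\in\mathrm S_2(z)$ and $u\in\,]z,v[\,\subseteq D(z)$. Thus (2), with $A=D(z)$, gives
$$
\sum_{u\in D(z)}|D(u)|<|D(z)|^2.
$$
Hence some $u\in D(z)$ has $|D(u)|<|D(z)|$. Starting from $x$, repeat this move until $T$ is reached. The non-negative integer $|D(\cdot)|$ drops at each move, so there are at most $|D(x)|\le\deg(x)$ moves.

**Step 2: Degrees of neighbors.** Let $z\notin T$ and $u\in\mathrm S_1(z)$. Applying (2) with $A=\mathrm S_1(z)$ gives $|\mathrm S_2(z)|<\deg(z)^2$. The vertex $u$ and its neighbors all lie in $\{z\}\cup\mathrm S_1(z)\cup\mathrm S_2(z)$, so
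$$
1+\deg(u)\le\big(1+\deg(z)\big)^2.
$$

**Step 3: Counting.** Suppose $\deg(x)\le K$, and take a shortest path from $x$ to $T$. By Step 1 it has at most $K$ edges. Only its last vertex lies in $T$, so by Step 2 all its vertices satisfy $1+\deg\le M:=(K+1)^{2^K}$. Reading the path backwards, we reach $x$ from a vertex of $T$ by $K$ choices, each among at most $M$ options (stay, or move to a neighbor). There are therefore at most $|T|M^K=C_K|T|$ such vertices $x$. ∎

### A.2 Proof of Theorem 4.2

Since $k\le1+k\log k$ for $k\ge0$, the first set of hypotheses gives average degrees at most $1+C$. It also gives $b(\mathcal G_n)=o(|\mathcal V_n|)$. So it suffices to prove the general statement.

Choose an integer $K\ge1$ such that all average degrees are at most $K/2$. At least half of the vertices of $\mathcal G_n$ then have degree at most $K$. The indicators of the components are linearly independent eigenvectors of $\mathbb P_{\mathcal G_n}$ with eigenvalue 1. For every $\rho\le1$, Theorem 4.1 gives
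$$
\frac{\#\{i:\lambda_i(\mathcal G_n)\ge\rho\}}{|\mathcal V_n|}\ \ge\ \frac{c(\mathcal G_n)}{|\mathcal V_n|}\ \ge\ \frac1{2C_K}-\frac{b(\mathcal G_n)}{|\mathcal V_n|}\ \longrightarrow\ \frac1{2C_K}>0.\qquad∎
$$

## B Proof of Theorem 4.4

This appendix is independent of Appendix A. We write $h$ for Shannon entropy. The random geodesic below is a discrete-time version of the bridges in [9, 11], and the use of entropy to exclude expansion is in the spirit of [10].

**Step 1: A local entropy inequality.** Fix $z$. Let $Z$ be a random vertex of $\mathrm S_2(z)$ and, given $Z$, let $Y$ be uniform on $]z,Z[$. Write $\alpha$ and $\beta$ for the laws of $Y$ and $Z$. By (1) and Jensen's inequality,
$$
0\ge\log\mathrm J_z(\alpha)\ge\sum_{v:\,\beta(v)>0}\beta(v)\log\Big(\frac{k_v}{\beta(v)}\prod_{u\in]z,v[}\alpha(u)^{2/k_v}\Big)=h(Y,Z)-2h(Y).
$$
Equivalently, $h(Z\mid Y)\le h(Y)$.

**Step 2: Monotonicity along a random geodesic.** Choose $X_r$ uniformly in $\mathrm S_r(o)$, and then a uniform geodesic $(X_0,\dots,X_r)$ from $o$ to $X_r$. Put $X_j=X_r$ for $j>r$, and write $X_{\le j}=(X_0,\dots,X_j)$. Fix $0\le i<r$ and a function $U$ of $(X_i,X_r)$. Set
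$$
e_j:=h(X_{j+1}\mid X_{\le j}),\qquad e_j^U:=h(X_{j+1}\mid X_{\le j},U).
$$
Both quantities vanish for $j\ge r$.

Let $i\le j\le r-2$. Replacing $X_{j+1}$ by another midpoint of $X_j$ and $X_{j+2}$ changes neither the probability of the geodesic nor the value of $U$. So Step 1 applies to $(X_{j+1},X_{j+2})$ conditionally on $(X_{\le j},U)$, and averaging gives $e_{j+1}^U\le e_j^U$. Thus $(e_j^U)_{j\ge i}$ is non-increasing. Taking $i=0$ and $U$ constant shows that $(e_j)_{j\ge0}$ is non-increasing too.

The difference $e_j-e_j^U$ is the conditional mutual information $h(U\mid X_{\le j})-h(U\mid X_{\le j+1})$. Therefore
$$
t\,(e_{i+t}-e_i^U)\le\sum_{j=i}^{i+t-1}(e_j-e_j^U)\le h(U). \tag{4}
$$

**Step 3: Rounding the law of the next step.** Given $(X_{\le i},X_r)$, the rest of the path is a uniform geodesic from $X_i$ to $X_r$. The conditional law $p$ of $X_{i+1}$ is therefore a function of $(X_i,X_r)$. Number the neighbors of each vertex once and for all, and view $p$ as a vector in $[0,1]^\Delta$, padded with zeros. Take
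$$
U:=\big(\lceil tp_1\rceil,\dots,\lceil tp_\Delta\rceil\big),\qquad\text{so that}\qquad h(U)\le\Delta\log(t+1).
$$
The vector $q:=U/(t+\Delta)$ has total mass at most one, and $q\ge p/(1+\Delta/t)$. Gibbs' inequality, applied conditionally on $(X_{\le i},U)$, yields
$$
e_i^U\le-\mathbb E\log q(X_{i+1})\le h(X_{i+1}\mid X_{\le i},X_r)+\Delta/t. \tag{5}
$$
Apply the chain rule, and then (4) and (5) for each $i$:
$$
h(X_r)=\sum_{i<r}\big(e_i-h(X_{i+1}\mid X_{\le i},X_r)\big)\le\sum_{i<r}(e_i-e_{i+t})+\frac{r\Delta}t\big(1+\log(t+1)\big).
$$
The last sum equals $e_0+\dots+e_{t-1}$, which is at most $t\log\Delta$. Since $h(X_r)=\log|\mathrm S_r(o)|$, this proves (3).

**Step 4: Perfect graphs.** We may assume $0<\rho<1$. Let $\mathcal G$ be perfect, with $N\ge2$ vertices. It is connected because $\lambda_2<1$, and its stationary law satisfies $\pi\ge1/(\Delta N)$. The spectral decomposition of a lazy reversible chain [5, Chapter 12] gives
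$$
\Big|\frac{\mathbb P_{\mathcal G}^s(x,y)}{\pi(y)}-1\Big|\le\frac{\rho^s}{\sqrt{\pi(x)\pi(y)}}\le\Delta N\rho^s.
$$
All entries of $\mathbb P_{\mathcal G}^s$ are thus positive once $\Delta N\rho^s<1$. Hence the diameter $R$ satisfies
$$
R\le1+\frac{\log(\Delta N)}{\log(1/\rho)}.
$$
On the other hand, applying (3) with $t=\lceil\sqrt R\rceil$ to all spheres around one vertex gives $\log N=O_\Delta\big(\sqrt R\log(R+1)\big)$. Together, these two estimates bound $R$, and hence $N$, in terms of $\Delta$ and $\rho$. ∎
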